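# DISJUNCTIVE RELAXATIONS OF UNCONSTRAINED POLYNOMIAL 0-1 PROGRAMS: A HIERARCHY THAT IS OPTIMAL UP TO POLYNOMIAL LOSSES

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjunctive programming builds relaxations with two operations, intersection and the convex hull of a union. We ask how strong such a relaxation can be, given its size and the dimension in which it is built. For the unconstrained minimization of a low-degree polynomial in 0-1 variables, we show that one construction is best possible up to polynomial losses: introduce the products of at most $k$ variables, and repeat $t$ times Balas's hull relaxation after a parallel basic step.

Let $k$ be even, $k\le t\le N$, and $N\ge1000$. Take any relaxation of the problem in $n\ge N^{101}$ variables obtained by nesting the two operations over at most $N^t$ halfspaces in dimension at most $N^k$. Then every $N$-variable objective has a renaming on which this relaxation is no stronger than level $(k,t)$ of the hierarchy is on the objective itself, up to $6/N^2$ times the $\ell_1$-norm of the coefficients. We prove a corresponding theorem for linear matrix inequalities, where the exponent 101 is replaced by $100k+1$. Both theorems also cover formulations of limited treewidth.

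We give two applications, valid even for semidefinite nestings. For fixed $g$, matching level $O(g)$ of the Sherali–Adams hierarchy for quadratic 0-1 programs in dimension $n^g$ requires size $2^{n^{\delta}}$, with $\delta=\delta(g)>0$. Certain shortest path polytopes, and certain machine sequencing polytopes with time windows, have compact formulations but require size $n^{\Omega(\log n)}$ in dimension $n^g$.

## 1. Introduction

The choice of a relaxation for a discrete optimization problem is a compromise between strength and size. Balas [1] organized this choice by writing the feasible set as an intersection of unions of polyhedra and convexifying each union. Merging conjuncts beforehand, by what he called basic steps, gives a stronger but larger linear program. He raised the problem of deciding which steps are worth their price.

The same two operations can be used with much more freedom. Their output can be fed back as input, as in lift-and-project [2], [20]. They can be nested along a logical formula, as in Jeroslow's co-propositions [16] and the constructions of Fiorini, Huynh and Weltge [9], or along a communication protocol [7]. They can be applied to nonlinear convex sets [4], or after new variables have been introduced. Behind Balas's problem there is therefore a more general one: among all these constructions, which is the strongest for a given cost?

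When cost means only the number of constraints, there is an answer for constraint satisfaction problems. Chan, Lee, Raghavendra and Steurer [5], and then Kothari, Meka and Raghavendra [17], showed that the Sherali–Adams hierarchy [25] is essentially optimal among linear programs. Lee, Raghavendra and Steurer [19] did the same for the Lasserre hierarchy [18] among semidefinite programs.

These theorems do not take into account the distinctive feature of a disjunctive construction. Its parts exchange information only through a space of fixed dimension, which may be far smaller than the number of constraints. The theorems place no limit on how well such a construction can imitate a compact linear program. Dimension was studied by Conforti, Di Summa and Faenza [6], who proved that polynomial-size formulations of the hull of two polytopes can need linearly many auxiliary variables. Faenza, Muñoz and Pokutta [8] bound the size of formulations in terms of the treewidth of the underlying discrete problem, which is a different parameter from the treewidth of the formulation.

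In this paper we answer the question, with size and dimension as separate costs, for unconstrained polynomial 0-1 optimization. This class includes maximum cut and all maximum constraint satisfaction problems of bounded arity. We consider a hierarchy whose level $(k,t)$ works with products of at most $k$ variables and performs $t$ rounds of Balas's hull relaxation. On $N$ variables it has dimension at most $N^k$ and, for $k\le t$, size $N^{O(t)}$. Our main result, Theorem 4.5, says that no nesting of intersections and hulls with comparable dimension and size does better in the worst case. This holds both for halfspaces and for linear matrix inequalities. When the dimension is allowed to be as large as the size, we recover statements of the kind proved in [17] and [19], with poorer constants. The new content is that the dimension controls $k$ however large the size is.

The comparison has the same sort of limitations as those in [17] and [19]. It incurs a small additive error. It compares the hierarchy on $N$ variables with a competitor that must handle all renamings of the objective among $n$ variables. Here $n=N^{101}$ in the linear case and $n=N^{100k+1}$ in the semidefinite case. We have not tried to optimize these exponents, and we do not claim optimality for programs with side constraints.

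The proof uses the factorization method of Yannakakis [26] and its conic version [13], and the density-restoring partitions of [11], [12]. Lemma 4.2(ii) adapts the degree reduction of [19]. To these we add three steps. A nested construction factors a slack matrix so that all partial sums have low rank. Low rank forces the polynomials associated with these partial sums to have nearly low degree. Finally, a small amount of noise removes the resulting errors exactly, so that they do not build up over many rounds.

Section 2 defines nested forms and factors their slack matrices. Section 3 describes the hierarchy, and Section 4 proves its optimality. Section 5 applies the result to quadratic 0-1 programming, shortest paths and machine sequencing.

## 2. Nested Forms and Their Slack Matrices

A *nested form of dimension* $d$ is a rooted binary tree with a closed convex subset of $\mathbb R^d$ at each node. The set at an interior node is either the intersection of the sets at its children, or the closed convex hull of their union. The form is *linear* if each leaf carries a halfspace. It is *semidefinite* if each leaf carries the solution set of a linear matrix inequality of order at most $d$. Its *size* is the number of leaves. It *represents* $X$ if $X$ is an affine image of the set at the root.

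The hull relaxations of [1] are the linear forms consisting of a layer of intersections, a layer of hulls, and another layer of intersections. Nested forms in general include all formulations of limited treewidth.

**Theorem 2.1.** Let $X\subseteq\mathbb R^{d_0}$ be the projection of a nonempty set defined by $s$ linear inequalities, or linear matrix inequalities of order at most $d=d_0+\tau$. Suppose these include finite lower and upper bounds on every auxiliary variable. Join two auxiliary variables if they occur in a common constraint, and suppose the resulting graph has a tree decomposition with bags of size at most $\tau$. Then $X$ is represented by a linear, respectively semidefinite, form of dimension $d$ and size at most $ds$.

*Proof.* Root the decomposition at an added empty bag. Working downward, assign each auxiliary variable to one of $\tau$ extra coordinates, so that the variables of a bag have distinct coordinates. Place each constraint in a bag containing its auxiliary variables, and place the bounds on a variable in its highest bag.

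For a bag $b$, let $P_b\subseteq\mathbb R^d$ describe the values of the original variables and the variables of $b$ that extend to a solution of the constraints at or below $b$. Unused coordinates are free. Then $P_b$ is obtained by intersecting the constraints at $b$ with the sets of its children, after freeing the coordinates of the variables that are absent from $b$.

Freeing a coordinate that is bounded on a nonempty closed convex set $P$ yields a closed set. This set equals $\operatorname{cl\,conv}(P\cup L)$, where $L$ is a line in that coordinate direction through a point of $P$. Each of the at most $s/2$ auxiliary variables is freed once, at a cost of $2(d-1)$ halfspaces. ||

The bounds are harmless, since a relaxation of finitely many points remains one, and gets no weaker, when large enough bounds are added. In the linear case there is also a converse. Applying [1, Theorem 3.3] at every hull node gives a formulation of treewidth $O(d)$.

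A *slack matrix* of $X$ is a finite matrix $(a_x(v_y))$, where the $v_y$ are points of $X$ and the $a_x$ are affine functions nonnegative on $X$.

Fix $r\ge1$. In the linear case, call a matrix *elementary* if it is nonnegative and of rank at most one. In the semidefinite case, call it elementary if it has the form $(\operatorname{tr}A_xB_y)$ with positive semidefinite $A_x,B_y$ of order at most $r$. An *$r$-chain of length* $l$ for $M$ is an expression
$$M=M_1+\dots+M_l$$
with elementary terms, in which every sum of consecutive terms has rank at most $r$. Chains are preserved by transposition, and by multiplication on either side by a nonnegative matrix.

**Theorem 2.2.** If $X$ is represented by a nested form of dimension $d$ and size $s$, then every slack matrix of $X$ has an $r$-chain of length at most $2s$, with $r=2(d+1)\log_2(2s)$.

*Proof.* By lifting the points and the functions, we may assume that $X$ is the set at the root. We may also assume that all sets in the tree are nonempty, since a maximal empty subtree hangs from a hull node and can be deleted.

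Say that a matrix *factors* at a node if nonnegative matrices of rank at most $d+1$ can be placed on the subtree of that node so that:

- the given matrix is at the top;
- each interior matrix is the sum of those at its children;
- each leaf matrix is a sum of two nonnegative matrices of rank at most one (linear case), or has a positive semidefinite factorization of order $d+1$ (semidefinite case).

The matrices of a given shape that factor form a closed set. Indeed, all the matrices involved lie entrywise between zero and the top one, and rank bounds are closed conditions. A semidefinite factorization can be normalized so that $\sum_xA_x$ is an orthogonal projection whose range contains the ranges of the $B_y$, and then its factors are bounded.

We claim that every slack matrix of the set at a node factors there. For a nonempty closed convex set $P$, the affine functions nonnegative on $P$ form the dual of $\hat P=\operatorname{cl\,cone}(\{1\}\times P)$.

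At a leaf $\{v:A(v)\succeq0\}$, these functions are the limits of functions $c+\operatorname{tr}ZA(v)$ with $c\ge0$ and $Z\succeq0$. A halfspace is the case of order one. This proves the claim at the leaves.

At a node $P\cap P'$, the associated cone is $\hat P\cap\hat P'$. So every $a_x$ is a limit of sums of two affine functions, nonnegative on $P$ and on $P'$ respectively. At a hull node, every $v_y$ is a limit of convex combinations of a point of $P$ and a point of $P'$. In both cases the slack matrix is a limit of matrices of rank at most $d+1$ that are sums of two column-scaled slack matrices of the children. Induction and closedness prove the claim.

In the linear case, split each leaf into its two terms. Order the tree so that a left child has at least as many leaves as its sibling, and list the leaves from left to right. A path from the root turns right at most $\log_2(2s)$ times. Hence every initial sum of the list is a sum of at most $\log_2(2s)$ node matrices. A consecutive sum is the difference of two initial sums. ||

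## 3. A Hierarchy of Relaxations in the Space of Products

It is convenient to write binary variables as $z\in\{-1,1\}^N$. Put $\chi_J=\prod_{i\in J}z_i$. For a multilinear polynomial $q=\sum_Jq_J\chi_J$, put $\|q\|=\sum_J|q_J|$. For $\rho\in\{-1,1\}^I$, let $q|\rho$ be the result of setting $z_I=\rho$. Neither this operation nor the deletion of terms increases $\|q\|$.

Fix an even $k$ with $2\le k\le N$. There are at most $\Lambda:=N^k$ monomials of degree at most $k$. Introduce a variable $w_J$ for each $J$ with $1\le|J|\le k$, set $w_\emptyset=1$, and write $\langle q,w\rangle=\sum_Jq_Jw_J$ when $\deg q\le k$.

In the linear case, let $K_0$ be the cube given by $|w_J|\le1$. In the semidefinite case, add the condition
$$(w_{J\triangle J'})_{|J|,|J'|\le k/2}\succeq0 .$$
This says that $\langle f^2,w\rangle\ge0$ whenever $\deg f\le k/2$.

The condition $z_i=a$ is expressed by the affine subspace
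$$V_i^a=\{w:\ w_{J\cup\{i\}}=a\,w_J\ \text{ for all } J\not\ni i,\ |J|<k\}.$$
Thus the points $(\chi_J(z))$ form the disjunctive set $K_0\cap\bigcap_i(V_i^1\cup V_i^{-1})$. We perform a parallel basic step, take the hull relaxation, and repeat:
$$K_{t+1}=\bigcap_{i=1}^N\operatorname{conv}\big((K_t\cap V_i^1)\cup(K_t\cap V_i^{-1})\big).\tag{3.1}$$
We call $K_t$ *level* $(k,t)$ of the linear, or semidefinite, hierarchy. These sets are compact, convex and decreasing. Let $C_t$ be the convex cone of polynomials $q$ of degree at most $k$ with $\langle q,w\rangle\ge0$ on $K_t$.

**Lemma 3.1.** Let $\deg q\le k$.

(i) If $q_\emptyset\ge\sum_{J\ne\emptyset}|q_J|$, then $q\in C_0$. In particular, $q+\|q\|\in C_0$ for every $q$.

(ii) If $q\in C_t$, then $q|\rho\in C_t$ for every $\rho$.

(iii) If $q|\rho\in C_t$ for all $\rho\in\{-1,1\}^I$, then $q\in C_{t+|I|}$.

*Proof.* Part (i) is immediate. For the other parts it suffices to treat one variable $z_i$.

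Define an affine map $w\mapsto w'$ by $\langle q,w'\rangle=\langle q|_{z_i=a},w\rangle$. It sends $K_0$ into $K_0$, the whole space into $V_i^a$, and $V_j^b$ into itself for $j\ne i$. By induction and (3.1), it sends $K_t$ into $K_t$. This gives (ii).

On $V_i^a$ we have $\langle q,w\rangle=\langle q|_{z_i=a},w\rangle$. Together with (3.1), this gives (iii). ||

**Theorem 3.2.** The set $K_t$ has a nested form of dimension at most $N^k$ and size at most $3N^k(4N)^t$. Moreover, $K_N$ is the convex hull of the points $(\chi_J(z))$.

*Proof.* Let $d\le N^k$ be the number of variables $w_J$. The sizes satisfy $s_0\le2d+1$ and $s_{t+1}\le2N(s_t+2d)$, which gives the bound. Every $K_t$ contains the points $(\chi_J(z))$. By Lemma 3.1(iii), $C_N$ contains every polynomial of degree at most $k$ that is nonnegative on $\{-1,1\}^N$. ||

We need a way to turn approximate membership in $C_t$ into exact membership. Let $\varepsilon=N^{-3}$, and define the noise operator $T$ by $T\chi_J=(1-\varepsilon)^{|J|}\chi_J$.

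**Lemma 3.3.** If $q_\emptyset\ge0$ and $q+\Lambda^{-4}q_\emptyset\in C_t$, then $Tq\in C_t$.

*Proof.* Let $\Pi_i$ average over $z_i$. Put $\Delta_i=\mathrm{Id}-\Pi_i$ and $T_i=\Pi_i+(1-\varepsilon)\Delta_i$, so that $T=\prod_iT_i$. The operators $T_i$ and $T_i\pm\varepsilon\Delta_i$ are convex combinations of $\mathrm{Id}$ and $\Pi_i$. By Lemma 3.1(ii), they preserve $C_t$.

Let $O_J=\prod_{i\in J}\Delta_i\prod_{i\notin J}T_i$. For $J\ne\emptyset$, average the operators
$$\prod_{i\in J}(T_i+s_i\varepsilon\Delta_i)\prod_{i\notin J}T_i$$
over the sign vectors $s$ with a prescribed product. This shows that $T\pm\varepsilon^{|J|}O_J$ preserves $C_t$. The same is trivially true for $J=\emptyset$.

On polynomials of degree at most $k$, the operator $\Pi$ that takes the constant term satisfies
$$\Pi=\prod_i\big(T_i-(1-\varepsilon)\Delta_i\big)=\sum_{|J|\le k}(\varepsilon-1)^{|J|}O_J .$$
Since $\sum_{|J|\le k}\varepsilon^{-|J|}\le\Lambda^4$, the operator $\Lambda^4T-\Pi$ is a nonnegative combination of the operators $T\pm\varepsilon^{|J|}O_J$. Applying it to $q+\Lambda^{-4}q_\emptyset$ gives $\Lambda^4Tq-\Lambda^{-4}q_\emptyset\in C_t$. ||

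## 4. The Optimality of the Hierarchy

Throughout this section,
$$N\ge1000,\qquad k\text{ is even},\qquad 2\le k\le t\le N.$$
We fix an integer $R$ with
$$R\ge N\ \text{ in the linear case},\qquad R\ge N^k\ \text{ in the semidefinite case},\tag{4.1}$$
and put $\Gamma=R^k\ge\Lambda$ and $m=R^{100}$. Note that $m^{-N/2}\ge2^{-R^2/2}$. All chains in this section are $\Gamma^2$-chains.

Let $U\subseteq[N]$. A *matrix over* $U$ has rows $x\in[m]^U$, columns $y\in\{-1,1\}^{U\times[m]}$, and entries in $[0,1]$. Write $y[x]=(y_{i,x_i})_{i\in U}$. With uniform expectations, define
$$\hat M(x,J)=\mathbb E_y\,M(x,y)\chi_J(y[x]),\qquad e_M(x)=\sum_{|J|>k}|\hat M(x,J)|,$$
$$p_M(z)=\mathbb E_x\,\mathbb E_y\big[M(x,y)\mid y[x]=z\big]=\sum_{J\subseteq U}\mathbb E_x\hat M(x,J)\,\chi_J(z).$$
Let $\bar p_M$ be the part of $p_M$ of degree at most $k$, regarded as a polynomial in all $N$ variables.

The *mass* of row $x$ is $m^{-|U|}\hat M(x,\emptyset)$. The total mass $\mu(M)$ is the mean entry of $M$, and also the constant term of $p_M$. Since $|\hat M(x,J)|\le\hat M(x,\emptyset)$, we have
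$$\|\bar p_M\|\le\Gamma\mu(M).\tag{4.2}$$
The normalized row masses form the *row distribution* $\alpha$. We call $M$ *$\sigma$-spread* if $\alpha(x_J=\xi)\le\sigma m^{-|J|/2}$ for all $J\subseteq U$ and all $\xi\in[m]^J$.

Our first lemma shows that low rank forces nearly low degree, row by row.

**Lemma 4.1.** Let $M$ be $\sigma$-spread, with mass $\mu\ge m^{-N/2}$. Let $0\le M'\le M$ entrywise, with $\operatorname{rank}M'\le r$. Then for $j\ge1$,
$$\sum_{|J|\ge j}\mathbb E_x|\hat M'(x,J)|\le2r(2\sigma)^{1/4}R^{-11j}\mu .$$

*Proof.* Divide both $M$ and $M'$ by the sum of the entries of $M$, obtaining $\pi$ and $\pi'$. Let $\alpha,\beta$ be the marginals of $\pi$, and discard the zero rows and columns. Put
$$Q(x,y)=\frac{\pi'(x,y)}{\sqrt{\alpha(x)\beta(y)}},\qquad G(x,y)=\sqrt{\alpha(x)\beta(y)}\;\chi_J(y[x]).$$
Since $0\le\pi'\le\pi$, the Cauchy–Schwarz inequality gives $\|Q\|_{\rm op}\le1$. So $Q$ has trace norm at most $r$. Changing the signs of rows does not affect this norm, and therefore
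$$\mathbb E_x|\hat M'(x,J)|\le\mu r\|G\|_{\rm op}.$$

Let $f(v)=\sum_x\alpha(x)\chi_J(v[x])$. This polynomial has degree $|J|$, and under the uniform measure
$$\mathbb Ef^2=\sum_\xi\alpha(x_J=\xi)^2\le\sigma m^{-|J|/2}.$$
Take $y,y'$ independently from $\beta$, and let $v$ be their coordinatewise product. Then
$$\|G\|_{\rm op}^4\le\|G^{\mathsf T}G\|_F^2=\mathbb E f(v)^2 .$$
The entries of $M$ are at most 1. Hence $\beta$, and also the law of $v$, has density at most $1/\mu\le2^{R^2/2}$.

We use Bonami's inequality, which states that $\|f\|_{L^b}\le(b-1)^{(\deg f)/2}\|f\|_{L^2}$ for $b\ge2$ [22, Theorem 9.21]. Together with Hölder's inequality, it gives for $b=R^2$
$$\mathbb Ef(v)^2\le2\|f\|_{L^b}^2\le2R^{2|J|}\sigma m^{-|J|/2}=2\sigma R^{-48|J|}.$$
Thus $\|G\|_{\rm op}\le(2\sigma)^{1/4}R^{-12|J|}$. There are at most $R^i$ sets $J$ of size $i$, and summing over $i\ge j$ completes the proof. ||

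We next treat a single term of a chain.

**Lemma 4.2.** Let $M$ be an elementary matrix over $U$, with mass $\mu\ge m^{-N/2}$. Suppose that

(i) in the linear case, $M$ is 1-spread;

(ii) in the semidefinite case, $M$ is $2\Gamma^8$-spread.

Then $T\bar p_M\in C_0$.

*Proof.* By Lemma 3.3, it suffices to show that $\bar p_M+\Lambda^{-4}\mu\in C_0$.

(i) Apply Lemma 4.1 with $r=\sigma=j=1$. The nonconstant coefficients of $p_M$ have total absolute value less than $\mu$, so $\bar p_M\in C_0$.

(ii) Write $M(x,y)=\operatorname{tr}A_xB_y$, with factors of order $r\le\Gamma^2$. After restricting to the range of $\mathbb EB_y$ and changing basis, we may assume $\mathbb EB_y=I$. Then $\operatorname{tr}A_x=\hat M(x,\emptyset)$. Let $\Theta=\mathbb EA_x+(\mu/r)I$, and replace the factors by $\Theta^{-1/2}A_x\Theta^{-1/2}$ and $\Theta^{1/2}B_y\Theta^{1/2}$. Now
$$\mathbb EA_x\preceq I,\qquad\operatorname{tr}A_x\le r\hat M(x,\emptyset)/\mu,\qquad\mathbb E\operatorname{tr}B_y=2\mu.\tag{4.3}$$

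Fix $w\in K_0$ and put
$$L=\sum_{J\subseteq U,\ |J|\le k}w_J\chi_J,\qquad F(y)=\mathbb E_x\,L(y[x])A_x .$$
Then $|L|\le\Lambda$, and $\mathbb E_zLf^2\ge0$ whenever $\deg f\le k/2$. Also $\|F(y)\|_{\rm op}\le\Lambda$, and
$$\langle\bar p_M,w\rangle=\mathbb E_y\operatorname{tr}F(y)B_y .$$

Put $\eta=\Lambda^{-4}/3$ and $l=3\Lambda^5R^2$. Let
$$Q(y)=(I-F(y)/\Lambda)^l,\qquad V=\mathbb E\operatorname{tr}Q^2 .$$
Since $\Lambda\le R$, the entries of $Q$ have degree at most $kl\le R^8$ in $y$. We claim that
$$\mathbb E\operatorname{tr}FQ^2\ge-\eta V/4.\tag{4.4}$$

For fixed $x$, write $Q=Q'+Q''$, where $Q'$ collects the monomials containing at most $k/2$ of the variables $y_{i,x_i}$. For a matrix function $H$, let $|H|_x^2=\mathbb E_y\operatorname{tr}A_xHH^{\mathsf T}$.

When all other variables are fixed, $\operatorname{tr}A_xQ'Q'^{\mathsf T}$ is a sum of squares of polynomials of degree at most $k/2$ in $y[x]$. So its product with $L(y[x])$ has nonnegative expectation. By orthogonality, $|Q'|_x\le|Q|_x$. Hence
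$$\mathbb E_y\,L(y[x])\operatorname{tr}A_xQ^2\ge-2\Lambda\,|Q|_x\,|Q''|_x .$$

By (4.3), $\mathbb E_x|Q|_x^2\le V$. When $x$ is drawn from $\alpha$, a given monomial of $Q$ belongs to $Q''$ with probability at most
$$2\Gamma^8(R^8m^{-1/2})^{k/2+1}=2\Gamma^{-13}R^{-42}.$$
Parseval's identity and (4.3) then give $\mathbb E_x|Q''|_x^2\le2\Gamma^{-11}R^{-42}V$. Now (4.4) follows from the Cauchy–Schwarz inequality.

Let $\Omega$ be the set of $y$ for which $F(y)$ has an eigenvalue below $-\eta$. By (4.4), $\mathbb E\operatorname{tr}(F+\tfrac\eta4I)Q^2\ge0$. An eigenvalue $\lambda$ contributes $(\lambda+\eta/4)(1-\lambda/\Lambda)^{2l}$ to this trace. The contribution is always at most $2\Lambda(1+\eta/(4\Lambda))^{2l}$. If $\lambda<-\eta$, it is at most $-(\eta/2)(1+\eta/\Lambda)^{2l}$. Therefore
$$\Pr(\Omega)\le\frac{4\Lambda r}{\eta}\Big(1+\frac{\eta}{2\Lambda}\Big)^{-2l}\le\frac{4\Lambda r}{\eta}\,2^{-R^2}\le\frac{\eta\mu}{\Lambda}.$$
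The last step uses $\mu\ge2^{-R^2/2}$ and $36\Gamma^{12}\le2^{R^2/2}$.

Outside $\Omega$ we have $\operatorname{tr}F(y)B_y\ge-\eta\operatorname{tr}B_y$. On $\Omega$ we have $\operatorname{tr}F(y)B_y=\mathbb E_xL(y[x])M(x,y)\ge-\Lambda$. Thus $\langle\bar p_M,w\rangle\ge-3\eta\mu=-\Lambda^{-4}\mu$. ||

The next lemma converts a chain into rounds of the hierarchy.

**Lemma 4.3.** Let $j\ge1$ and $0\le u\le N$ be integers. Let $M$ be a $2\Gamma^8$-spread matrix over $U$ that has a chain of length at most $\Gamma^j$, and whose mass satisfies
$$\mu\ge\Gamma^{14j}m^{-u/2}.\tag{4.5}$$
Then $T^{j+1}\bar p_M\in C_u$.

*Proof.* We use induction on $j$. Put $\tau=\Gamma^{-7}$. Group consecutive terms of the chain to write $M=\sum_aM_a$, with at most $\Gamma$ summands, each having a chain of length at most $\Gamma^{j-1}$. Each $M_a$ has rank at most $\Gamma^2$. By Lemma 4.1,
$$\mathbb E_xe_{M_a}(x)\le2\Gamma^2(4\Gamma^8)^{1/4}R^{-11(k+1)}\mu\le\tau\mu.\tag{4.6}$$

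(a) *Partitioning the rows of $M_a$.* First discard the rows with $e_{M_a}(x)>\hat M_a(x,\emptyset)$. By (4.6), their mass is at most $\tau\mu$. Every other row satisfies
$$\sum_J|\hat M_a(x,J)|\le2\Gamma\hat M_a(x,\emptyset).\tag{4.7}$$

While the remaining rows have mass $b'\ge\tau\mu$, do the following. Choose an inclusion-maximal $I\subseteq U$ such that, for some $\xi$, the remaining rows with $x_I=\xi$ have mass at least $m^{-|I|/2}b'$. The empty set has this property, so a choice exists. Remove these rows, and let the *piece* $W$ agree with $M_a$ on them and vanish elsewhere. When the process stops, discard the rows that are left.

Consider a piece $W$, with its $I$ and $\xi$, and let $b=\mu(W)$. By the maximality of $I$, its row distribution is 1-spread on $U\setminus I$. Also
$$m^{-|I|/2}\tau\mu\le b\le m^{-|I|}.\tag{4.8}$$
With (4.5), this implies $|I|\le u$.

(b) *Fixing $z_I$ in a piece.* For $\rho\in\{-1,1\}^I$, define a matrix $W^\rho$ over $U\setminus I$ as follows. Keep the rows of $W$ with $x_I=\xi$. Average over the column variables indexed by $I\times[m]$, subject to $y_{i,\xi_i}=\rho_i$ for $i\in I$. Then $W^\rho$ has a chain of length at most $\Gamma^{j-1}$, and $p_W|\rho=m^{-|I|}p_{W^\rho}$. Taking the parts of degree at most $k$, we get
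$$\big\|\,\bar p_W|\rho-m^{-|I|}\bar p_{W^\rho}\big\|\le\|p_W-\bar p_W\|\le\mathbb E_xe_W(x)=:e(W).\tag{4.9}$$

If $\mu(W^\rho)<\tau m^{|I|}b$, then (4.2) gives $m^{-|I|}\|\bar p_{W^\rho}\|\le\Gamma\tau b$.

Suppose instead that $\mu(W^\rho)\ge\tau m^{|I|}b$. By (4.7),
$$\hat W^\rho(x',\emptyset)=\sum_{J\subseteq I}\hat W((\xi,x'),J)\,\chi_J(\rho)\le2\Gamma\,\hat W((\xi,x'),\emptyset).$$
So the row distribution of $W^\rho$ is pointwise at most $2\Gamma/\tau=2\Gamma^8$ times that of $W$. Hence $W^\rho$ is $2\Gamma^8$-spread. By (4.8) and (4.5),
$$\mu(W^\rho)\ge\tau^2m^{|I|/2}\mu\ge\Gamma^{14(j-1)}m^{-(u-|I|)/2}.$$

If $j>1$, the induction hypothesis gives $T^j\bar p_{W^\rho}\in C_{u-|I|}$. If $j=1$, then $W^\rho$ is elementary, and Lemma 4.2 gives the same conclusion. In the linear case that lemma applies because $W$ has rank one, so that $W^\rho$ has the same 1-spread row distribution as $W$.

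The operator $T$ does not increase $\|\cdot\|$. By (4.9) and Lemma 3.1(i), we therefore have for every $\rho$
$$T^j(\bar p_W|\rho)+e(W)+\Gamma\tau b\in C_{u-|I|}.$$
Each $(T^j\bar p_W)|\rho$ is a convex combination of the polynomials $T^j(\bar p_W|\rho')$. Lemma 3.1(iii) now yields
$$T^j\bar p_W+e(W)+\Gamma\tau b\in C_u.\tag{4.10}$$

(c) *Summing over the pieces.* Over all pieces of all the $M_a$, the masses $b$ sum to at most $\mu$. By (4.6), the numbers $e(W)$ sum to at most $\Gamma\tau\mu$. The discarded rows have total mass at most $2\Gamma\tau\mu$. By (4.2), their contribution to $\bar p_M$ has norm at most $2\Gamma^2\tau\mu$.

Adding the relations (4.10) and using Lemma 3.1(i), we obtain $T^j\bar p_M+4\Gamma^{-5}\mu\in C_u$. The constant term of $T^j\bar p_M$ is $\mu$, and $4\Gamma^{-5}\le\Lambda^{-4}$. Lemma 3.3 completes the proof. ||

For a polynomial $p$ in $N$ variables, its *pattern matrix* has entries $p(y[x])$, where $x\in[m]^N$ and $y\in\{-1,1\}^{[N]\times[m]}$.

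**Theorem 4.4.** Let $\deg p\le k$. Suppose the pattern matrix of $p$, or its transpose, is a slack matrix of a set represented by a linear (semidefinite) form of dimension at most $R^k$ and size at most $R^t$. Then every point $w$ of level $(k,t)$ of the linear (semidefinite) hierarchy satisfies
$$\langle p,w\rangle\ge-3N^{-2}\|p\|.$$

*Proof.* We may assume $\|p\|=1$. Since $p\ge0$ on $\{-1,1\}^N$, its pattern matrix $M$ has entries in $[0,1]$. We have $\bar p_M=p$, and (4.2) gives $\mu(M)\ge1/\Gamma$. The row distribution of $M$ is uniform.

Let $h=\lceil(t+1)/k\rceil$, so that $hk\le2t$. Since
$$2(\Gamma+1)\log_2(2R^t)\le\Gamma^2,$$
Theorem 2.2 gives $M$ a chain of length at most $2R^t\le\Gamma^h$. Also $\Gamma^{14h+1}\le R^{30t}\le m^{t/2}$, so (4.5) holds with $j=h$ and $u=t$.

By Lemma 4.3, $T^{h+1}p\in C_t$. Finally,
$$\|p-T^{h+1}p\|\le k(h+1)\varepsilon\le3N^{-2}.\quad||$$

We can now state the main result. A *relaxation of the degree-$\ell$ problem in $n$ variables* is a set $X$ containing all the points $(\chi_J(y))_{1\le|J|\le\ell}$, $y\in\{-1,1\}^n$. A *copy* of a polynomial in $N$ variables is obtained by substituting for its variables $N$ distinct ones among the $n$. A copy has the same minimum and the same norm as the original.

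**Theorem 4.5.** Let $N\ge1000$, let $k\ge2$ be even, and let $\ell\le k\le t\le N$. Let $R$ satisfy (4.1), and let $n\ge NR^{100}$. Let $X$ be a relaxation of the degree-$\ell$ problem in $n$ variables, represented by a linear (semidefinite) form of dimension at most $R^k$ and size at most $R^t$. Then every polynomial $p$ of degree at most $\ell$ in $N$ variables has a copy $p'$ such that
$$\inf_{v\in X}\langle p',v\rangle\ \le\ \min_{w\in K_t}\langle p,w\rangle+6N^{-2}\|p\|,$$
where $K_t$ is level $(k,t)$ of the linear (semidefinite) hierarchy on $N$ variables.

*Proof.* Label $Nm$ of the variables as $y_{i,a}$, with $i\in[N]$ and $a\in[m]$. Consider the copies $p_x(y)=p(y[x])$, and let
$$\gamma=\min_x\ \inf_{v\in X}\langle p_x,v\rangle .$$
If $\gamma\le-\|p\|$, we are done, because $K_t$ lies in the cube $|w_J|\le1$. Otherwise $|\gamma|\le\|p\|$. The affine functions $\langle p_x,v\rangle-\gamma$ are nonnegative on $X$, so the pattern matrix of $p-\gamma$ is a slack matrix of $X$. Apply Theorem 4.4, using $\|p-\gamma\|\le2\|p\|$. ||

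Consider any class of objectives with $\|p\|=O(1)$ that is closed under copying. An example is the fraction of violated constraints in instances of a constraint satisfaction problem of fixed arity. Whatever additive accuracy $X$ guarantees on this class, the hierarchy guarantees on $N$ variables, up to $O(N^{-2})$. By Theorem 3.2, the hierarchy is itself a nested form of dimension at most $N^k$ and size $N^{O(t)}$. This is the sense in which it is optimal.

## 5. Illustrations: Quadratic 0-1 Programming and Machine Sequencing

Theorems 4.4 and 4.5 reduce lower bounds for arbitrary nested forms to the construction of a point of $K_t$. We first give a general way of producing such points. It combines secret sharing, as used in private circuits [15], with the parity systems of [14], [24].

Let $\Phi$ be an unsatisfiable system of constraints on 0-1 variables, which we call *hidden*. Suppose each constraint involves at most $D$ of them. A partial assignment *violates* a constraint if it assigns all its variables and falsifies it. Let $\operatorname{dep}(\pi)$ be the least depth of a decision tree that, starting from the partial assignment $\pi$, always reaches one that violates a constraint. For any set $Y$ of hidden variables, $\pi$ has an extension $\pi'$ to $Y$ with
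$$\operatorname{dep}(\pi')\ge\operatorname{dep}(\pi)-|Y|.\tag{5.1}$$

Fix an even $k\ge2$ and put $\kappa=(D+4)k$. We encode $\Phi$ in three steps.

1. Replace each hidden variable by the sum modulo 2 of $D\kappa+1$ new variables, its *shares*. A constraint then reads $f_1+\dots+f_l\equiv0\pmod2$, where each $f_c$ is a product of at most $D$ shares. Add zero terms so that $l>2\kappa$.

2. Give the constraint a grid with $2\kappa+1$ rows and $l$ columns, with a 0-1 variable on every edge. At the top node of column $c$, require the incident edge variables to sum to $f_c$ modulo 2. At every other node, require them to sum to 0. Since the grid is connected, these equations are solvable exactly when the constraint holds. Shares and edge variables are called *primary*.

3. A node equation involves a vector $v$ of at most $D+4$ primary variables. For each of its solutions $a$, introduce a *secondary* 0-1 variable $s_a$. Give the equation the penalty
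$$\Big(1-\sum_as_a\Big)^2+\sum_as_a\operatorname{dist}(v,a),$$
where dist is Hamming distance. This quadratic takes nonnegative integer values. It vanishes exactly when $v$ is a solution and $s_a=[v=a]$ for all $a$.

Let $P$ be the sum of all penalties, written in the variables $z=(-1)^{\text{bit}}$. Let $N$ be at least the number of variables. Then $P\ge1$ on $\{-1,1\}^N$, and $\|P\|=O(N)$, with a constant depending only on $D$.

**Lemma 5.1.** If $\operatorname{dep}(\emptyset)>D(t+k)$, then level $(k,t)$ of the semidefinite hierarchy, and hence of the linear one, contains a point $w$ with $\langle P,w\rangle=0$.

*Proof.* Set unused variables to 1, and substitute $[v=a]$ for each secondary variable. Polynomials of degree at most $k$ and $k/2$ then become polynomials of degree at most $\kappa$ and $\kappa/2$ in the primary variables.

Let $F$ be a set of at most $\kappa$ edges in one grid. If $F$ is not a cut, put $\varphi(F)=0$. If $F$ is a cut, some row and some column contain no edge of $F$. So all uncut rows lie on one side of the cut, and we call the other side the *inside*. Put $\varphi(F)=(-1)^{\sum f_c}$, where the sum is over the columns whose top node is inside. Each such column contains an edge of $F$, so $\varphi(F)$ depends on at most $D|F|$ shares.

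If the constraint holds, the solutions of the grid equations form a coset of the cycle space. In that case $\varphi(F)$ is the mean of $\chi_F$ over these solutions.

A *state* $\sigma$ consists of:

- a partial assignment $\pi$ that violates no constraint;
- values, consistent with $\pi$, for the shares of the variables assigned by $\pi$;
- a solution of the grid equations for each constraint that is completely assigned.

Define a linear functional $\mathcal L_\sigma$ on polynomials of degree at most $\kappa$ in the primary variables as follows. In a monomial, substitute the values fixed by $\sigma$. In each remaining grid, replace the product $\chi_F$ of edge variables by $\varphi(F)$. Then average over independent uniform values of the remaining shares. Put $w^\sigma_J=\mathcal L_\sigma(\chi_J)$.

Suppose $\pi'$ extends $\pi$ and violates no constraint. Extend $\sigma$ to a random state $\sigma'$ by choosing the new shares uniformly subject to $\pi'$, and then solving the newly completed grids uniformly and independently. We claim that
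$$w^\sigma=\mathbb E\,w^{\sigma'}.\tag{5.2}$$
Indeed, take a monomial of degree at most $\kappa$. Averaging over the new grid solutions replaces each $\chi_F$ by $\varphi(F)$. What remains is a function of at most $D\kappa$ shares. Those not fixed by $\sigma$ are independent and uniform, whatever $\pi'$ is. This proves (5.2).

Next we check the moment matrix. Fix the shares and one grid, and consider the matrix $(\varphi(F\triangle F'))$ with $|F|,|F'|\le\kappa/2$. It is block diagonal, with blocks given by the classes modulo the cut space. Choose a representative $F_0$ of a block. For $F,F'$ in that block, some row is uncut by both $F\triangle F_0$ and $F'\triangle F_0$. So the inside of $F\triangle F'$ is the symmetric difference of their insides, and
$$\varphi(F\triangle F')=\varphi(F\triangle F_0)\,\varphi(F'\triangle F_0).$$
The matrix is therefore positive semidefinite. Taking entrywise products over the grids and averaging over the shares gives $\mathcal L_\sigma(f^2)\ge0$ whenever $\deg f\le\kappa/2$.

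We now show by induction on $t$ that $\operatorname{dep}(\pi)>D(t+k)$ implies $w^\sigma\in K_t$. Any one variable of the encoding becomes fixed once at most $D$ suitable hidden variables have been assigned.

For $t=0$, use (5.1) to fix all the variables of a set $J$ with $|J|\le k$. Then $w_J^{\sigma'}=\pm1$, so $|w^\sigma_J|\le1$ by (5.2). The moment matrix was checked above.

For $t>0$ and any $i$, use (5.1) to fix $z_i$. By induction, each $w^{\sigma'}$ lies in $K_{t-1}\cap V_i^1$ or in $K_{t-1}\cap V_i^{-1}$. By (5.2) and (3.1), $w^\sigma\in K_t$.

Finally, take the empty state. Use (5.1) to complete any one constraint. Its penalties vanish in every resulting state, so by (5.2) they have value zero at $w^\sigma$. ||

Our first application compares nested forms with the Sherali–Adams relaxations of the quadratic problem. Let $SA_h$ be the projection, on the coordinates with $|J|\le2$, of the set of vectors $(w_J)_{|J|\le h}$ such that $\langle q,w\rangle\ge0$ for every nonnegative function $q$ of at most $h$ of the $n$ variables. This formulation has dimension at most $n^h$ and at most $(2n)^h$ inequalities.

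**Theorem 5.2.** There is an absolute constant $a$ with the following property. For every integer $g\ge1$ there are $c,\delta>0$ such that, for all large $n$, the following holds. Let $X$ be a relaxation of the quadratic problem in $n$ variables, represented by a linear or semidefinite form of dimension at most $n^g$ and size at most $2^{n^\delta}$. Then some quadratic $q$ with $\|q\|=1$ satisfies
$$\inf_{v\in X}\langle q,v\rangle\le\min_{v\in SA_{ag}}\langle q,v\rangle-c .$$
For linear forms one can take $\delta=1/102$.

*Proof.* By Friedman's theorem [10], for all large $\nu$ there is a simple 64-regular graph on $\nu$ vertices with second eigenvalue at most 16. In such a graph, at least $36|Y|$ edges leave any set $Y$ of at most $\nu/4$ vertices. Let the hidden variables orient the edges, and let $\Phi$ require each vertex to have indegree at least 33. This system is unsatisfiable, and $D=64$.

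We bound $\operatorname{dep}(\emptyset)$ by the method of [3]. Let $b(\pi)$ be the least size of a vertex set $Y$ whose constraints cannot all be satisfied by an extension of $\pi$. In a least such set, every vertex has at most 32 unoriented edges leaving $Y$. Otherwise we could satisfy the other vertices first and then orient these edges toward it. So if $b(\pi)\le\nu/4$, then $\pi$ orients at least $4b(\pi)$ edges. In particular, $b(\emptyset)>\nu/4$.

In a decision tree, $b\le1$ at the leaves, and $b$ at a node is at most the sum of its values at the two children. Hence some node has $\nu/8<b\le\nu/4$. It follows that $\operatorname{dep}(\emptyset)\ge\nu/2$.

Next we bound $P$ from below on a Sherali–Adams relaxation. In the grid of a vertex, let $\theta_c\in\{0,1\}$ be the parity of the sum of $f_1,\dots,f_c$ and the edge variables between columns $c$ and $c+1$. Then $\theta_0=0$, and $\theta_l$ indicates that the constraint fails. If the equations of column $c$ hold, then $\theta_c=\theta_{c-1}$. Therefore the functions
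$$(\text{penalties of column }c)-\theta_c+\theta_{c-1}\qquad\text{and}\qquad\theta_l-1+\tfrac1{33}\,\text{indegree}$$
are nonnegative. Each depends on $O(k)$ variables, with an absolute implied constant. Their sum over all columns and vertices is $P-\nu/33$, because the indegrees sum to $32\nu$. So every copy of $P$ has value at least $\nu/33$ on $SA_{O(k)}$.

Now take $k=102g$ and $R=\lfloor n^{1/101}\rfloor$, so that $n^g\le R^k$. Let $N=R$ in the linear case, and $N=\lfloor R^{1/k}\rfloor$ in the semidefinite case. Choose $\nu$ as large as possible so that the encoding has at most $N$ variables. Then $\nu=\Theta(N)$, with constants depending on $g$. Let $t=\lfloor\nu/200\rfloor$.

For large $n$ we have $k\le t\le N$ and $64(t+k)<\nu/2$. We also have $R^t\ge2^N\ge2^{n^\delta}$, with $\delta=1/102$ in the linear case and $\delta=1/(102k)$ in the semidefinite case. By Lemma 5.1 and Theorem 4.5, some copy of $P$ has infimum at most $O(1/N)$ over $X$. Divide this copy by $\|P\|=O(N)$. ||

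Thus a compact linear program of dimension $n^{O(g)}$ can be out of reach of every disjunctive construction of dimension $n^g$ and size $2^{n^\delta}$. This remains so when approximation and semidefinite constraints are allowed.

Our second application concerns formulations obtained from dynamic programming [21]. Here the lower bound is tight up to the constant in the exponent.

**Theorem 5.3.** For every integer $g\ge1$ there is an infinite family of 0-1 polytopes $Q\subseteq\mathbb R^n$ with the following properties, all constants depending on $g$.

(i) $Q$ is a linear image of the path polytope of an acyclic network of size polynomial in $n$.

(ii) Every linear or semidefinite form of dimension at most $n^g$ that represents $Q$ has size $n^{\Omega(\log n)}$.

(iii) $Q$ has a linear form of dimension $n$ and size $n^{O(\log n)}$.

*Proof.* Let $\Phi$ consist of the constraints $u_0=0$, $u_{i-1}=u_i$ for $1\le i\le L$, and $u_L=1$. Then $D=2$. An adversary can answer with zeros on the left and ones on the right, so that each query at most halves the gap between them. Hence $\operatorname{dep}(\emptyset)\ge\log_2L$.

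Encode $\Phi$ with $k=202g$, and let $N=\Theta(L)$ be the number of variables. Put $R=N^k$ and $m=R^{100}$. Let $H$ be the graph on $[N]$ whose edges are the quadratic terms of $P$. It has $O(N)$ edges. It also has a path decomposition with bags of constant size, one bag for each constraint of $\Phi$.

Represent a labeling $x\in[m]^N$ by the indicators $[x_i=a]$ for $i\in[N]$, and $[x_i=a,\ x_j=b]$ for $ij\in H$. Let $Q$ be the convex hull of these vectors. Then $m\le n\le R^{202}$ for large $L$.

(i) Form a network with one layer for each bag, whose nodes are the labelings of that bag. Join compatible labelings in consecutive layers, and add a source and a sink. The source-sink paths correspond to the labelings $x$. Each coordinate of $Q$ is a sum of flows through nodes of one layer.

(ii) For each $y$, the quantity $P(y[x])-1$ is an affine function of the indicators, and it is nonnegative on $Q$. So the transposed pattern matrix of $P-1$ is a slack matrix of $Q$. Let $t=\lfloor\tfrac12\log_2L\rfloor-k-1$. Lemma 5.1 gives $w\in K_t$ with $\langle P-1,w\rangle=-1$. If the form had size at most $R^t$, Theorem 4.4 would give $-1\ge-O(1/N)$, which is false for large $L$. Finally, $R^t=n^{\Omega(\log n)}$.

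(iii) We use repeated halving, as in [23]. Assign each coordinate to one bag that determines it. Consider an interval of bags, with the labelings of the neighboring bags fixed, and take the disjunction over the compatible labelings of its middle bag. In each term, the middle bag, the left half and the right half constrain disjoint sets of coordinates. So the hull of the term is the intersection of their three hulls. The recursion has depth $O(\log N)$, and each level multiplies the size by a polynomial in $n$. ||

We close with the machine sequencing model of [1, Section 5], including its lower and upper bounds on starting times.

**Corollary 5.4.** For every integer $g\ge1$ there is an infinite family of sequencing problems, with $n$ unit operations, precedence constraints and bounds on starting times, that has the following property. The convex hull of the feasible schedules has a linear formulation of size polynomial in $n$. Yet every linear or semidefinite form of dimension at most $n^g$ that represents it has size $n^{\Omega(\log n)}$.

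*Proof.* The vertices of the polytope $Q$ above are described by clauses. These say that each $i$ has at least one label, that it does not have two, and that each pair indicator is the conjunction of two single indicators. The clauses have total length $O(Nm^2)$. The values of the literals in any one clause are determined by the labeling of one bag.

For each indicator, create a machine with two operations, one for each of its literals, with starting times in $[0,1]$. One of them starts at 0 and the other at 1. Call the literal that starts at 0 true.

For a clause with $q$ literals, create a machine with $q$ operations, with starting times in $[1,q]$. Each of them must follow the operation of the corresponding literal. They start at $1,\dots,q$ in some order, and the only restriction is that the first one belongs to a true literal.

The hull of the schedules thus projects onto $Q$, and $n=O(Nm^2)\le R^{202}$. The proof of Theorem 5.3(ii) applies without change.

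For the compact formulation, take a unit flow in the network of Theorem 5.3(i). Attach each clause to a layer that determines its literals. For each node of that layer, introduce a nonnegative $q\times q$ assignment matrix whose row and column sums equal the flow through the node. Require it to vanish wherever a false literal would be placed first. The starting times are linear in these variables and the flow. Decomposing the flow into paths, and the matrices into permutation matrices, shows that the formulation describes exactly the convex hull. ||
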